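\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\expct}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Afnc}{\mathcal{A}}
\newcommand{\Cfnc}{\mathcal{C}}
\newcommand{\Gfnc}{\mathcal{G}}
\newcommand{\Hfnc}{\mathcal{H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\cov}{cov}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{exmp}{Example}

\begin{document}

\title{On the Number of States Needed to Decorrelate the Noise of LPV-SS Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A restriction on the noise structure of a state-space (SS) model can often be paid for with additional states. This paper studies that price when the process noise and the measurement noise are required to be uncorrelated. Every stable linear parameter-varying (LPV) SS model of order $n$ has such a form, with static scheduling dependence and the same steady-state output covariance, of order at most $2n$. Firstly, we prove that no polynomial-time method guarantees a better ratio to the optimum, unless $\mathrm P=\mathrm{NP}$. For minimal models with a finite scheduling set, whose size is part of the input, it is NP-hard to distinguish the case where $(1+\varepsilon)n$ states suffice from the case where more than $(2-\varepsilon)n$ are needed even to match three covariance lags to an accuracy that depends only on $\varepsilon$. For the same models, $n+1$ states suffice if one past scheduling value may be used. Secondly, we show that the exact problem remains hard without scheduling. For multi-output time-invariant models, it is NP-hard to decide whether one additional state suffices, and to approximate the number of additional states within any constant factor.
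\end{abstract}

\section{Introduction}

The choice of a noise structure is one of the first decisions in system identification, and it affects the order of the model. Cox and T\'oth~\cite{Cox2016} study this effect for \textit{linear parameter-varying} (LPV) \textit{state-space} (SS) models. They show by an example that a Kalman gain with dynamic dependence on the scheduling signal can be made static by adding a state, and they warn that subspace methods then stop revealing the order of the system (see also~\cite{Cox2021}). In a footnote, they point to a second trade of this kind, present already in the \textit{linear time-invariant} (LTI) case: the order increases if the process and measurement noise are assumed to be uncorrelated when they are not. This second trade is our subject. The assumption is the usual one in Kalman filtering, and it can always be met by at most doubling the state. We ask how far that conversion can be improved.

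When correlation is allowed, the least order of an LTI model is the rank of a Hankel matrix, and a linear matrix inequality describes all models of that order~\cite{Faurre1976,Anderson1979}. Rank characterizations also exist for randomly scheduled models~\cite{Petreczky2014,Rouphael2022}. Models with and without measurement noise are related in~\cite{Lindquist1984}. The distinction between correlated and uncorrelated noise corresponds to that between Mealy and Moore hidden Markov models~\cite{Vanluyten2008}. To our knowledge, the complexity of finding the least order with uncorrelated noise has not been determined, for either LTI or LPV models. The nearest hardness result concerns factor analysis~\cite{Tuncel2022}, where the noise covariance must be diagonal. Here it is unstructured, and the difficulty comes from the dynamics. Our proofs lead to common upper bounds of symmetric matrices that have least rank. Upper bounds that are minimal in the semidefinite order, which is a different notion, are treated in~\cite{Stott2016,Humeniuk2026}. The passage from subspaces to independent sets that we use has a precedent for alternating forms~\cite{Bei2021}.

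We first define the uncorrelated form and recall the doubling construction (Sec.~\ref{sec:prelim}). We then prove that, unless $\mathrm P=\mathrm{NP}$, its factor two is the best polynomial-time approximation ratio for minimal models with static dependence and arbitrarily many scheduling values, even if a small constant covariance error is tolerated (Sec.~\ref{sec:lpv}). Finally, we show that, for exact equivalence of multi-output LTI models, the number of additional states can equal the vertex cover number of any uniform hypergraph, and that deciding whether one suffices is already NP-hard (Sec.~\ref{sec:lti}). So the loss of a rank test for the order is, for this noise structure, not a shortcoming of any particular method.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Notation}
The symbols $\succeq$ and $\succ$ refer to the semidefinite order, and $\|\cdot\|$ is the Euclidean or spectral norm. Let $[k]=\{1,\dots,k\}$. For $T\subseteq[k]$, the vector $\one_T\in\R^k$ is the indicator of $T$, $I_T=\mathrm{diag}(\one_T)$, and $E_T$ consists of the columns of the identity indexed by $T$, so $E_TE_T^\top=I_T$. We write $\one_i$ for $\one_{\{i\}}$.

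An $r$-uniform hypergraph on $[k]$ is a list of $m\ge1$ edges $e_1,\dots,e_m\subseteq[k]$ of size $r\geq2$. A \textit{cover} is a set that meets every edge, and $\tau$ is the least size of a cover. A set is \textit{independent} if it contains no edge, i.e., if its complement is a cover.

\subsection{The LPV-SS representation with general noise}
A \textit{model} of order $n$ is a representation
\begin{subequations}\label{eq:model}
\begin{align}
x_{t+1}&=\Afnc(p_t)x_t+\Gfnc(p_t)w_t,\\
y_t&=\Cfnc(p_t)x_t+\Hfnc(p_t)v_t,
\end{align}
\end{subequations}
where $x_t\in\R^n$, $y_t\in\R^{n_\mathrm y}$, $p:\mathbb Z\to\sP$ is an arbitrary scheduling trajectory, and $(w_t,v_t)$ is zero-mean white Gaussian noise with covariance
\[
\Sigma=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}\succeq0 .
\]
The dependence on $p$ is \textit{static}, as only $p_t$ enters at time $t$. A deterministic input plays no role and is omitted. All models are assumed to have bounded matrix functions and to be uniformly exponentially stable, and $y$ is the steady-state output. Its covariance along $p$ is $\Lambda(t,s)=\expct\{y_ty_s^\top\}$. Two models are \textit{equivalent} if their covariances agree along every trajectory. A model is \textit{minimal} if no equivalent model has a smaller order.

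We call a model \textit{regular} if it has the form used in~\cite{Cox2016}: $\Sigma\succ0$, $\Gfnc$ and $\Hfnc$ are square, and all matrix functions are affine in finitely many basis functions of $p_t$. If $\sP$ is finite, indicator functions serve as a basis, and if $\sP$ is a single point, the model is LTI. The input to each computational problem below is a regular model with finite $\sP$, given by the rational values of its matrices.

\subsection{The uncorrelated form}
A model is \textit{uncorrelated} if $S=0$. For a given model, let $\nu$ be the least order of an equivalent uncorrelated model. The latter need not be regular, so our lower bounds allow any static dependence and any number of noise channels. The models in our upper bounds are regular.

Correlation can also be removed by output injection, as in~\cite[Sec.~III]{Cox2016}, but this feeds $y$ into the state equation and does not give a model~\eqref{eq:model}. The standard remedy within~\eqref{eq:model} is to store the common part of the two noises in the state.

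\begin{lem}\label{lem:double}
A regular model of order $n$ has an equivalent regular uncorrelated model of order $n+\rank S\le2n$, with the same basis functions. For rational data, it can be computed in polynomial time.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

For a minimal model $\nu\ge n$, so Lem.~\ref{lem:double} is within a factor two of the optimum. Our lower bounds rest on the following properties. Along a constant trajectory, we write $\Lambda_h=\Lambda(h,0)$.

\begin{lem}\label{lem:basic}
Consider a model of order $n'$ and a constant trajectory $p\equiv\bar p$. Then $[\Lambda_{i+j+1}]_{i,j\ge0}$ has rank at most $n'$. If the model is uncorrelated and $R'=\Hfnc(\bar p)R\Hfnc^\top(\bar p)$, then also:
\begin{enumerate}
\item[(a)] $\Lambda_0-R',\Lambda_1,\Lambda_2,\dots$ is a summable covariance sequence, and its block Hankel matrix, with $\Lambda_0-R'$ in the top left corner, has rank at most $n'$;
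\item[(b)] $\Lambda(0,0)\succeq R'$ along every trajectory with $p_0=\bar p$.
\end{enumerate}
\end{lem}
\begin{proof}
Evaluate the matrix functions at $\bar p$, and let $\Pi$ be the state covariance. For $h\ge1$, we have $\Lambda_h=\Cfnc\Afnc^{h-1}(\Afnc\Pi\Cfnc^\top+\Gfnc S\Hfnc^\top)$, which gives the first claim. If $S=0$, the sequence in (a) is $\Cfnc\Afnc^h\Pi\Cfnc^\top$, $h\ge0$. This is the covariance of $\Cfnc x_t$, and its Hankel matrix factors through $\R^{n'}$. Claim (b) holds because $v_0$ is independent of $x_0$.
\end{proof}

\section{Optimality of the Factor Two}\label{sec:lpv}

This section shows that Lem.~\ref{lem:double} cannot be improved by any efficient method. We use two published results.

The first is the hardness of hypergraph vertex cover~\cite[Thm.~4.1, Lems.~4.2 and~4.3]{Dinur2005}. For every $r\ge3$ and $\varepsilon'>0$, it is NP-hard to distinguish between $r$-uniform hypergraphs on $[k]$ with
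\begin{equation}\label{eq:gap}
\tau\le\Big(\frac1{r-1}+\varepsilon'\Big)k\qquad\text{and}\qquad\tau\ge(1-\varepsilon')k .
\end{equation}

The second is the restricted invertibility theorem of Bourgain and Tzafriri, in the form of~\cite[Thm.~2]{Spielman2012} with the identity operator and parameter $1/2$. If $B\in\R^{k\times d}$ has orthonormal columns, then there is a set $\sigma\subseteq[k]$ whose rows $B_\sigma$ satisfy
\begin{equation}\label{eq:ri}
|\sigma|\ge\lfloor d/4\rfloor,\qquad B_\sigma B_\sigma^\top\succeq\frac{d}{4k}I .
\end{equation}

\begin{thm}\label{thm:lpv}
For every rational $\varepsilon\in(0,1/2)$ there is a $\delta>0$ such that, given a regular minimal model of order $n$ with a finite scheduling set of arbitrary size, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(a)] there is an equivalent regular uncorrelated model of order at most $(1+\varepsilon)n$;
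\item[(b)] every uncorrelated model whose covariance $\Lambda'$ satisfies
\begin{equation}\label{eq:approx}
\|\Lambda'(t,s)-\Lambda(t,s)\|\le\delta,\qquad 0\le t-s\le2,
\end{equation}
along all trajectories has order greater than $(2-\varepsilon)n$.
\end{enumerate}
This remains true for models with $\Afnc=aI$, $\Cfnc=I$, permutation matrices $\Gfnc(p)=\Hfnc(p)$, and $I\preceq\Sigma\preceq cI$, where $a\in(0,1)$ and $c$ depend only on $\varepsilon$. Each model produced by the reduction also has an equivalent uncorrelated representation of order $n+1$ whose matrices depend on $(p_t,p_{t-1})$.
\end{thm}

In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\nu$ on minimal models within a constant factor below two.

We prove the theorem in four lemmas. The idea is to start from white noise and subtract an indefinite ``covariance''. An uncorrelated model must compensate for its positive directions, and it pays one state per dimension of the compensation. We arrange that an efficient compensation yields a small cover.

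For an edge $e$ of size $r$, define
\begin{equation}\label{eq:Ne}
N_e=\one_e\one_e^\top-\big(r-\tfrac12\big)I_e,\qquad\kappa=3r .
\end{equation}
On the coordinates in $e$, this matrix has the simple eigenvalue $1/2$, and its other eigenvalues equal $-(r-1/2)$.

\begin{lem}\label{lem:edge}
If $i\in e$, then $N_e\preceq\kappa I_{\{i\}}-\frac14I_e$. If $z\in\R^k$ equals one on $e$, then $z^\top N_ez=r/2$.
\end{lem}
\begin{proof}
Put $c_i=4r-3/4$, and $c_l=r-3/4$ for $l\in e\setminus\{i\}$. Then
\[
\sum_{l\in e}\frac1{c_l}=1-\frac1{4r-3}+\frac1{4r-3/4}\le1 .
\]
By the Cauchy--Schwarz inequality, $(\one_e^\top z)^2\le\sum_{l\in e}c_lz_l^2$ for all $z$, which is the first claim. The second is $r^2-r(r-1/2)=r/2$.
\end{proof}

Fix the constants
\begin{gather*}
r=\lceil2/\varepsilon\rceil+1,\qquad\gamma=\varepsilon/20,\qquad a=\gamma/\kappa,\\
\rho=\kappa+2,\qquad\delta=a^2\gamma/9 .
\end{gather*}
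Given an $r$-uniform hypergraph on $[k]$, let $\sP=[m]$ and
\[
M_j=N_{e_j}-\gamma I,\qquad j\in[m].
\]
The eigenvalues of $M_j$ lie in $[-r,1/2]$, and $\|M_j^{-1}\|\le1/\gamma$. Let $\Gfnc(j)=\Hfnc(j)$ be a permutation matrix that maps $e_1$ onto $e_j$, so that $\Gfnc(j)M_1\Gfnc^\top(j)=M_j$. The model has $n=n_\mathrm y=k$ and
\begin{equation}\label{eq:hard}
\Afnc=aI,\quad\Cfnc=I,\quad
\Sigma=\begin{bmatrix}(1-a^2)(\kappa I-M_1)&-\gamma I\\-\gamma I&2I\end{bmatrix}.
\end{equation}
The diagonal blocks of $\Sigma$ lie between $2I$ and $4rI$, so $I\preceq\Sigma\preceq(4r+1)I$. Thus the model is regular. It also meets the uniform controllability and observability conditions of~\cite[Sec.~III]{Cox2016}, with constants that depend only on $\varepsilon$.

\begin{lem}\label{lem:cov}
Let $Z_t$ be the bounded solution of $Z_{t+1}=a^2Z_t+(1-a^2)M_{p_t}$. The model~\eqref{eq:hard} is minimal, and
\begin{equation}\label{eq:cov}
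\Lambda(t,t)=\rho I-Z_t,\qquad\Lambda(t,s)=-a^{t-s}Z_s\quad(t>s).
\end{equation}
\end{lem}
\begin{proof}
The process noise has covariance $(1-a^2)(\kappa I-M_{p_t})$, so the state has covariance $\kappa I-Z_t$. Adding the measurement noise covariance $2I$ gives $\Lambda(t,t)$. Since $a\kappa=\gamma$,
\[
\expct\{x_{s+1}y_s^\top\}=a(\kappa I-Z_s)-\gamma I=-aZ_s,
\]
and $\Lambda(t,s)$ is $a^{t-s-1}$ times this matrix. Along $p\equiv1$, the matrix $\Lambda_1=-aM_1$ has rank $k$, so Lem.~\ref{lem:basic} gives minimality.
\end{proof}

Next, we turn covers into uncorrelated models.

\begin{lem}\label{lem:upper}
The model~\eqref{eq:hard} has an equivalent regular uncorrelated model of order $k+\tau$. It also has an equivalent uncorrelated representation of order $k+1$ that depends on $(p_t,p_{t-1})$.
\end{lem}
\begin{proof}
Let $T_t\subseteq[k]$ be sets of a common size $q$ such that $T_{t+1}$ meets $e_{p_t}$ for all $t$. Consider
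\begin{align*}
x_{t+1}&=ax_t-\gamma E_{T_t}\zeta_t+w_t,\\
y_t&=x_t+E_{T_t}\zeta_t+v_t,
\end{align*}
with mutually independent white noises $\zeta,w,v$ that have covariances
\begin{align*}
\cov\zeta_t&=I_q,\qquad\cov v_t=\rho I-(\kappa+1)I_{T_t}\succeq I,\\
\cov w_t&=\kappa I_{T_{t+1}}-(1-a^2)M_{p_t}-(a\gamma+\gamma^2)I_{T_t}.
\end{align*}
By Lem.~\ref{lem:edge}, $\kappa I_{T_{t+1}}\succeq(1-a^2)N_{e_{p_t}}$. Hence
\[
\cov w_t\succeq\gamma(1-a^2-a-\gamma)I\succ0 .
\]
The covariance of $x_t$ is the bounded solution of $\Pi_{t+1}=a^2\Pi_t+\gamma^2I_{T_t}+\cov w_t$. As $a^2\kappa=a\gamma$, this solution is $\Pi_t=\kappa I_{T_t}-Z_t$. Therefore
\begin{align*}
\expct\{y_ty_t^\top\}&=\Pi_t+I_{T_t}+\cov v_t=\rho I-Z_t,\\
\expct\{x_{t+1}y_t^\top\}&=a\Pi_t-\gamma I_{T_t}=-aZ_t,
\end{align*}
and~\eqref{eq:cov} holds. With state $(x_t,\zeta_t)$ and process noise $(w_t,\zeta_{t+1})$, this representation is stable and uncorrelated, and has order $k+q$.

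For the first claim, let every $T_t$ be the same minimum cover. Then $\cov w_t$ depends only on $p_t$, and its square root can be absorbed into $\Gfnc(p_t)$. For the second, let $T_t$ consist of the smallest vertex of $e_{p_{t-1}}$.
\end{proof}

Conversely, a small uncorrelated model yields a large independent set.

\begin{lem}\label{lem:lower}
If an uncorrelated model of order $n'\le(2-\varepsilon)k$ satisfies~\eqref{eq:approx} along all trajectories, then the hypergraph has an independent set of size at least $\lfloor\varepsilon k/4\rfloor$.
\end{lem}
\begin{proof}
Let $R'$ be the covariance of its measurement noise term at the scheduling value $1$, and put $X=\rho I-R'$. Along the trajectory with $p_t=j$ for $t<0$ and $p_t=1$ for $t\ge0$, we have $Z_0=M_j$. Lem.~\ref{lem:basic}(b) and~\eqref{eq:approx} then give
\begin{equation}\label{eq:dom}
X\succeq M_j-\delta I,\qquad j\in[m].
\end{equation}

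Along $p\equiv1$, we have $Z_t=M_1$. By Lem.~\ref{lem:basic}(a), the matrix
\[
\begin{bmatrix}X-M_1+\Delta_0&-aM_1+\Delta_1\\-aM_1+\Delta_1&-a^2M_1+\Delta_2\end{bmatrix}
\]
has rank at most $n'$, where $\Delta_h=\Lambda'_h-\Lambda_h$ and $\|\Delta_h\|\le\delta$. Its kernel has dimension $d\ge2k-n'\ge\varepsilon k$. Let $(z,u)$ lie in the kernel. The second block row reads
\[
u=-z/a+a^{-2}M_1^{-1}(\Delta_1z+\Delta_2u).
\]
It implies $\|u\|\le\|z\|/a+(\|z\|+\|u\|)/9$, and so $\|u\|\le2\|z\|/a$. In particular, the components $z$ form a subspace $L\subseteq\R^k$ of dimension $d$. Subtracting $1/a$ times the second block row from the first cancels $M_1$ and leaves
\[
\|Xz\|\le\frac{2\delta}a\big(\|z\|+\|u\|\big)\le\frac{6\delta}{a^2}\|z\|=\frac{2\gamma}3\|z\| .
\]
Together with~\eqref{eq:dom} and $\delta\le\gamma/3$, this gives
\begin{equation}\label{eq:small}
z^\top N_{e_j}z\le2\gamma\|z\|^2,\qquad z\in L,\ j\in[m].
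\end{equation}

Let the columns of $B$ be an orthonormal basis of $L$, and take $\sigma$ from~\eqref{eq:ri}. Suppose that $\sigma$ contains an edge $e$. Then $B_eB_e^\top\succeq(\varepsilon/4)I$. With $\one\in\R^r$ the all-ones vector, the vector
\[
z=BB_e^\top(B_eB_e^\top)^{-1}\one\in L
\]
equals one on $e$, and $\|z\|^2=\one^\top(B_eB_e^\top)^{-1}\one\le4r/\varepsilon$. Lem.~\ref{lem:edge} and~\eqref{eq:small} give $r/2\le8\gamma r/\varepsilon=2r/5$, a contradiction. So $\sigma$ is independent.
\end{proof}

To finish the proof of Thm.~\ref{thm:lpv}, use~\eqref{eq:gap} with $\varepsilon'=\varepsilon/8$. By taking disjoint copies of the hypergraph, we may assume $k\ge8/\varepsilon$. The model~\eqref{eq:hard} is built in polynomial time. In the first case of~\eqref{eq:gap}, $\tau\le\varepsilon k$, and Lem.~\ref{lem:upper} gives (a). In the second, every independent set has size at most $\varepsilon k/8<\lfloor\varepsilon k/4\rfloor$, and Lem.~\ref{lem:lower} gives (b). The last claim of the theorem is part of Lem.~\ref{lem:upper}.\hfill$\blacksquare$

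The construction also measures the price of static dependence without any complexity assumption. For the complete $r$-uniform hypergraph with $k\ge8r/\varepsilon$, case (b) holds. Hence one additional state suffices when $p_{t-1}$ is available, whereas more than $(1-\varepsilon)n$ are needed when it is not.

\section{The Time-Invariant Case}\label{sec:lti}

One may suspect that the hardness is caused by the scheduling signal. We now show that it persists for LTI models, where frequencies take the role of the scheduling values. Throughout, $\Gfnc$ and $\Hfnc$ are identity matrices in the given model, and we write $A,C$ for $\Afnc,\Cfnc$.

\begin{thm}\label{thm:lti}
For regular minimal LTI models of order $n$, with the number of outputs part of the input, the following hold.
\begin{enumerate}
\item[(a)] From any $r$-uniform hypergraph with $m$ edges, one can construct in polynomial time such a model with $n=2rm$ and $\nu=n+\tau$.
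\item[(b)] It is NP-hard to approximate $\nu-n$ within any constant factor. There is a constant $c_0>1$ such that it is NP-hard to approximate $\nu$ within $c_0$.
\item[(c)] It is NP-hard to decide whether $\nu\le n+1$.
\end{enumerate}
\end{thm}

By contrast, deciding whether $\nu=n$ is a semidefinite feasibility problem. Up to a change of basis, equivalent models of order $n$ arise by shifting the state covariance by a symmetric matrix $P$~\cite{Faurre1976}. Thus $\nu=n$ exactly when $S=APC^\top$, $Q+P-APA^\top\succeq0$ and $R-CPC^\top\succeq0$ for some $P$. Our constructions use the same shift.

The lower bounds in Thm.~\ref{thm:lti} also apply to uncorrelated LPV representations that depend on any finite window of the scheduling signal, since these are LTI along a constant trajectory. We start by counting the additional states.

\begin{lem}\label{lem:rank}
Suppose that an LTI model has $\Lambda_0=R_0+C\Gamma$ and $\Lambda_h=CA^h\Gamma$ for $h\ge1$, where $A\in\R^{n\times n}$ is invertible, $(A,C)$ is observable and $(A,\Gamma)$ is reachable. Then every equivalent model has order at least $n$. An equivalent uncorrelated model with measurement noise covariance $R'$ has order at least $n+\rank(R_0-R')$.
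\end{lem}
\begin{proof}
Let $\mathcal O$ be the block column of the matrices $CA^h$, and $\mathcal R$ the block row of the matrices $A^h\Gamma$, for $h=0,\dots,n$. The Hankel matrix $\mathcal OA\mathcal R$ has rank $n$, so Lem.~\ref{lem:basic} gives the first claim. With $J=[I\ 0\ \cdots\ 0]^\top$, the leading part of the Hankel matrix in Lem.~\ref{lem:basic}(a) is
\[
\begin{bmatrix}J&\mathcal O\end{bmatrix}
\begin{bmatrix}R_0-R'&0\\0&I_n\end{bmatrix}
\begin{bmatrix}J^\top\\\mathcal R\end{bmatrix}.
\]
As $A$ is invertible, $\mathcal O$ keeps full column rank when its first block is deleted. Hence the left factor has full column rank. Likewise, the right factor has full row rank. The product therefore has rank $n+\rank(R_0-R')$.
\end{proof}

The next lemma places a list of quadratic forms in one LTI model. Its data are an integer $K\ge1$, a rational $\mu\in(0,1)$ and, for $j\in[m]$, a matrix $E_j\in\R^{k\times r_j}$ of distinct columns of the identity and a nonsingular symmetric rational matrix $F_j\in\R^{r_j\times r_j}$ with $\|F_j\|\le K$. Call symmetric matrices $P_1,\dots,P_m$ \textit{admissible} if
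\[
0\preceq P_j\preceq2KI,\qquad P_j-F_j\succeq K^{-1}I,\qquad j\in[m].
\]

\begin{lem}\label{lem:embed}
From these data, one can construct in polynomial time a regular minimal LTI model with $k$ outputs and order $n=2\sum_jr_j$ such that:
\begin{enumerate}
\item[(a)] for all admissible $P_1,\dots,P_m$,
\[
\nu\le n+\dim\textstyle\sum_j\range(E_jP_j);
\]
\item[(b)] there is a subspace $L\subseteq\R^k$ of codimension at most $\nu-n$ with $z^\top E_jF_jE_j^\top z\le\mu\|z\|^2$ for all $z\in L$ and $j\in[m]$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $O_j$ be the planar rotation by $\theta_j=2\arctan(j/m)$, which is a rational matrix. For $l\ne j$, both $|\theta_j-\theta_l|$ and $\theta_j+\theta_l$ lie in $[1/m,\pi]$. Set
\begin{gather*}
a=1-\frac{\mu}{5Km^2},\qquad\rho=\frac{7K^3m}{1-a^2},\\
A=a\bigoplus_j(O_j\otimes I_{r_j}),\qquad Z=\bigoplus_j(I_2\otimes F_j),\\
C=\begin{bmatrix}E_1&0&E_2&0&\cdots&E_m&0\end{bmatrix}.
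\end{gather*}
For admissible $P_j$, put $P=\bigoplus_j(I_2\otimes P_j)$ and
\[
\Sigma_P=\begin{bmatrix}(1-a^2)(P-Z)&-APC^\top\\-CPA^\top&\rho I-CPC^\top\end{bmatrix}.
\]
The upper left block is at least $(1-a^2)K^{-1}I$, and $\|C\|^2\le m$. The Schur complement of that block is therefore at least
\[
\Big(\rho-2Km-\frac{4K^3m}{1-a^2}\Big)I\succ0,
\]
so $\Sigma_P\succ0$. Since $A(P-Z)A^\top=a^2(P-Z)$, the model $(A,C,\Sigma_P)$ has state covariance $P-Z$. Its output covariances are
\begin{equation}\label{eq:lticov}
\Lambda_0=\rho I-CZC^\top,\qquad\Lambda_h=-CA^hZC^\top\quad(h\ge1),
\end{equation}
which do not depend on $P$. The model of the lemma is the one with the admissible choice $P_j=2KI$. For any other admissible choice, the off-diagonal block of $\Sigma_P$ has rank
\[
\rank(CP)=\dim\textstyle\sum_j\range(E_jP_j).
\]
Lem.~\ref{lem:double} now gives (a).

The eigenvalues $ae^{\pm\mathrm i\theta_j}$ are distinct. The eigenvectors of $A$ and of $A^\top$ are supported on one block $j$, where they have the form $(1,\pm\mathrm i)^\top\otimes u$, and $C$ maps them to $E_ju\neq0$. So $(A,C)$ is observable and $(A,C^\top)$ is reachable. The invertible matrix $Z$ commutes with $A$, so $(A,ZC^\top)$ is reachable as well. Lem.~\ref{lem:rank} applies with $\Gamma=-ZC^\top$ and $R_0=\rho I$, and shows that the model is minimal.

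Take an equivalent uncorrelated model of order $\nu$, with measurement noise covariance $R'$. Put $X=\rho I-R'$ and $L=\ker X$. By Lem.~\ref{lem:rank}, $L$ has codimension at most $\nu-n$. Write $\tilde F_l=E_lF_lE_l^\top$, so that
\[
CA^hZC^\top=\textstyle\sum_la^h\cos(h\theta_l)\tilde F_l .
\]
The covariance sequence of Lem.~\ref{lem:basic}(a) has a positive semidefinite spectral density. By~\eqref{eq:lticov}, this means
\begin{equation}\label{eq:spec}
X\succeq\sum_lb_l(\omega)\tilde F_l\qquad\text{for all }\omega,
\end{equation}
where $b_l(\omega)=\frac12\big(\phi(\omega-\theta_l)+\phi(\omega+\theta_l)\big)$ and
\[
\phi(\vartheta)=\frac{1-a^2}{(1-a)^2+4a\sin^2(\vartheta/2)}
\]
is the Poisson kernel. We have $\phi(0)\ge1/(1-a)$. Since $a\ge1/2$, we also have $\phi(\vartheta)\le\pi^2(1-a)/\vartheta^2$ for $0<|\vartheta|\le\pi$. Thus
\[
b_j(\theta_j)\ge\frac1{2(1-a)},\qquad0\le b_l(\theta_j)\le10m^2(1-a)
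\]
for $l\ne j$. Evaluating~\eqref{eq:spec} at $\omega=\theta_j$ on $z\in L$ gives
\[
z^\top\tilde F_jz\le20Km^3(1-a)^2\|z\|^2\le\mu\|z\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lti}]
(a) Apply Lem.~\ref{lem:embed} with
\[
E_j=E_{e_j},\quad F_j=E_j^\top N_{e_j}E_j,\quad K=2r,\quad\mu=\frac1{3kr}.
\]
Then $E_jF_jE_j^\top=N_{e_j}$ and $n=2rm$. Given a minimum cover $T$, choose $i_j\in T\cap e_j$ and put $P_j=\kappa E_j^\top I_{\{i_j\}}E_j$. These matrices are admissible by Lem.~\ref{lem:edge}. All ranges of the $E_jP_j$ lie in $\range E_T$, so $\nu\le n+\tau$.

Conversely, take $L$ from Lem.~\ref{lem:embed}(b), and let $d=\dim L$. We claim that $d\le k-\tau$, which is clear if $d=0$. Otherwise, let $B\in\R^{k\times d}$ be a basis matrix of $L$, and choose $d$ rows $\sigma$ that maximize $|\det B_\sigma|$. The matrix $BB_\sigma^{-1}$ is the identity on the rows $\sigma$, and by Cramer's rule all its entries lie in $[-1,1]$. If $\sigma$ contained an edge $e$, the sum $z\in L$ of the $r$ corresponding columns would equal one on $e$ and satisfy $\|z\|^2\le kr^2$. Lem.~\ref{lem:edge} would give $r/2\le\mu kr^2=r/3$, which is false. So $\sigma$ is independent, and $\nu-n\ge k-d\ge\tau$.

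(b) The first claim follows from (a) and~\eqref{eq:gap}, as $r$ can be any constant. For the second, vertex cover in cubic graphs is NP-hard to approximate within some factor $1+c$, $c>0$~\cite{Alimonti2000}. For these graphs, $r=2$ and $\tau\ge m/3$, so $\nu=4m+\tau\le13\tau$. An approximation of $\nu$ within $c_0=1+c/13$ would therefore approximate $\tau$ within $1+c$.

(c) It is NP-hard to decide whether a $3$-uniform hypergraph on $[k]$ has a two-colouring with no monochromatic edge~\cite{Lovasz1973}. Given one, list all matrices
\begin{equation}\label{eq:lorentz}
W=3\one_i\one_i^\top-gg^\top-\tfrac1kI,
\end{equation}
where $i\in[k]$, and either $g=\one_l$ with $l\ne i$, or $g=\one_e$ for an edge $e\ni i$. Each satisfies $\|W\|\le4$ and $\one_i^\top W\one_i\ge1$. Each is a rank-one matrix plus a matrix $\preceq-I/k$. So one eigenvalue is at least $1$, and all others are at most $-1/k$. In particular, $\|W^{-1}\|\le k$. Apply Lem.~\ref{lem:embed} to the list of inverses $F_j=W_j^{-1}$, with
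\[
E_j=I_k,\qquad K=36k,\qquad\mu=\frac1{500k^2}.
\]
We show that $\nu\le n+1$ if and only if a proper colouring exists.

Let $\xi\in\{\pm1\}^k$ be a proper colouring. Then $\xi^\top W\xi=1$ for every listed $W$. Put $Y=2W\xi\xi^\top W-W$. Direct multiplication gives
\[
Y\,(2\xi\xi^\top-W^{-1})=I .
\]
Every vector can be written as $u=\alpha\xi+u'$ with $\xi^\top Wu'=0$, and then $u^\top Yu=\alpha^2-u'^\top Wu'$. Since $W$ is nonsingular with a single positive eigenvalue, it is negative definite on these $u'$. Hence $Y\succ0$. Moreover, $\|Y\|\le32k+4\le K$. It follows that $P_j=2\xi\xi^\top$ is admissible, and Lem.~\ref{lem:embed}(a) gives $\nu\le n+1$.

Now let $\nu\le n+1$. The subspace $L$ of Lem.~\ref{lem:embed}(b) contains $\xi^\perp$ for some $\xi\in\R^k$ with $\|\xi\|^2=k$. Suppose that $f=\xi^\top W\xi\le-1$ for a listed $W$, with index $i$ in~\eqref{eq:lorentz}. Define
\[
u=\one_i-\frac{\xi^\top W\one_i}{f}\,\xi,\qquad z=Wu .
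\]
Then $z\in\xi^\perp$ and $\|z\|\le4(1+4k)\le20k$. Furthermore,
\[
z^\top W^{-1}z=\one_i^\top W\one_i-\frac{(\xi^\top W\one_i)^2}f\ge1>\mu\|z\|^2,
\]
contrary to Lem.~\ref{lem:embed}(b). So $\xi^\top W\xi>-1$, i.e., $3\xi_i^2>(g^\top\xi)^2$, for every listed pair $(i,g)$. The pairs with $g=\one_l$ show that all entries of $\xi$ are nonzero, and that $|\xi_l|>|\xi_i|/\sqrt3$ for all $i,l$. If $\xi$ had constant sign on an edge $e\ni i$, we would get
\[
(\one_e^\top\xi)^2>(1+2/\sqrt3)^2\xi_i^2>3\xi_i^2,
\]
which is excluded. The signs of $\xi$ are thus a proper colouring.
\end{proof}

\subsection{Systems with many outputs}
The theorems above concern the difficulty of finding the least order. Lem.~\ref{lem:rank} also shows that, with enough outputs, there is typically nothing to gain over Lem.~\ref{lem:double}.

\begin{exmp}
Consider a regular LTI model with $A$ invertible and state covariance $\Pi$. Put $D=(A^{-1}S)^\top$, and assume that $[C\ \,D]$ has full column rank $2n$. This holds for almost all parameter values when $n_\mathrm y\ge2n$. The covariances have the form in Lem.~\ref{lem:rank}, with
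\[
\Gamma=(C\Pi+D)^\top,\qquad R_0=R-CD^\top .
\]
Both $C$ and $\Gamma$ have rank $n$, so that lemma applies. For any symmetric $R'$, the matrix $X=R_0-R'$ satisfies
\[
X-X^\top=\begin{bmatrix}C&D\end{bmatrix}\begin{bmatrix}0&-I\\I&0\end{bmatrix}\begin{bmatrix}C&D\end{bmatrix}^\top,
\]
which has rank $2n$. Hence $\rank X\ge n$, and $\nu=2n$.
\end{exmp}

\section{Conclusion}
Uncorrelated noise can always be obtained by at most doubling the state of a regular LPV-SS model. For static dependence on a finite scheduling set of arbitrary size, this is the optimal polynomial-time guarantee on minimal models unless $\mathrm P=\mathrm{NP}$, even when a small constant covariance error is accepted. For multi-output LTI models, whose least order with general noise is a matrix rank, the least order with uncorrelated noise is NP-hard to compute and to approximate within some factor $c_0>1$. We have not shown that the factor two is optimal for LTI models or for a fixed number of scheduling values; the threshold in these cases remains open.

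\appendix[Uncorrelated representation]
We prove Lem.~\ref{lem:double} by a version of the standard state augmentation that needs only rational operations. Let $q=\rank S$, and assume $q\ge1$, as otherwise there is nothing to prove. Factor $S=US_1$ with $U\in\R^{n\times q}$ and $S_1\in\R^{q\times n_\mathrm y}$. Since $\Sigma\succ0$, there is a rational $\lambda>1$ with $Q-\lambda SR^{-1}S^\top\succ0$. For rational data, one is found in polynomial time by trying $\lambda=1+2^{-j}$, $j=1,2,\dots$. Define
\[
\Theta=\lambda S_1R^{-1}S_1^\top\succ0,\qquad V=S_1^\top\Theta^{-1}.
\]
Then $U\Theta V^\top=S$ and $U\Theta U^\top=\lambda SR^{-1}S^\top\prec Q$. Moreover,
\[
V\Theta V^\top=\lambda^{-1}S_1^\top(S_1R^{-1}S_1^\top)^{-1}S_1\preceq\lambda^{-1}R\prec R,
\]
because $R^{-1/2}S_1^\top(S_1R^{-1}S_1^\top)^{-1}S_1R^{-1/2}$ is an orthogonal projection.

Let $\zeta,w',v'$ be independent white Gaussian noises with the positive definite covariances $\Theta$, $Q-U\Theta U^\top$ and $R-V\Theta V^\top$. The pair $(U\zeta_t+w'_t,\,V\zeta_t+v'_t)$ has covariance $\Sigma$. Therefore~\eqref{eq:model} is equivalent to
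\begin{align*}
\begin{bmatrix}x_{t+1}\\\zeta_{t+1}\end{bmatrix}
&=\begin{bmatrix}\Afnc(p_t)&\Gfnc(p_t)U\\0&0\end{bmatrix}\begin{bmatrix}x_t\\\zeta_t\end{bmatrix}
+\begin{bmatrix}\Gfnc(p_t)&0\\0&I\end{bmatrix}\begin{bmatrix}w'_t\\\zeta_{t+1}\end{bmatrix},\\
y_t&=\begin{bmatrix}\Cfnc(p_t)&\Hfnc(p_t)V\end{bmatrix}\begin{bmatrix}x_t\\\zeta_t\end{bmatrix}+\Hfnc(p_t)v'_t .
\end{align*}
Its process noise $(w'_t,\zeta_{t+1})$ is white and independent of $v'$. The model is stable, regular and uncorrelated, uses the same basis functions, and has order $n+q$.\hfill$\blacksquare$

\end{document}
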